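# Reaching a Berk-Nash Equilibrium with Probability One: A Sharp Worst-Case Test for Vanishing Mistakes in Regular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The converse theorem of Esponda and Pouzo, as corrected in 2019, asserts that players who make vanishing mistakes can reach a weakly identified Berk-Nash equilibrium with probability close to one. I determine when probability one is possible. I consider finite games with full-support payoff shocks and unique best-fitting distributions, played by one agent or by players who can condition on each other's beliefs. Probability one is possible if and only if approximate solutions of the mean dynamics lead to the equilibrium from every state. A unique, locally stable equilibrium can fail this condition. Under regularity conditions on games and priors, a nonincreasing bound $\varepsilon_t\to0$ on mistakes, with $t^{1/3}\varepsilon_t\to\infty$, suffices for all such equilibria in all games of dimension $d$ if and only if $\sum_t\varepsilon_t^d/t=\infty$. The lower bound comes from a one-agent problem with $d+1$ actions. I also show that the corrected theorem is false when shocks may be bounded.

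## 1 Introduction

A learning foundation for an equilibrium concept has two halves: stable behavior must be an equilibrium, and equilibria must be reachable. Esponda and Pouzo (2016), henceforth EP, prove the first half for Berk-Nash equilibrium, the steady state of Bayesian players whose models may be wrong. For the second half, they let players forgo up to $\varepsilon_t$ of expected payoff at date $t$, where $\varepsilon_t\to0$. Their Theorem 3 originally asserted convergence to any weakly identified equilibrium with probability one. A 2019 erratum, credited to Yuichi Yamamoto, lowers the probability to $1-a$ for arbitrary $a>0$. It leaves open whether the stronger conclusion is false, and for which equilibria it is true.

I study these questions in games with full-support payoff shocks and unique best-fitting distributions. Empirical frequencies then track a differential equation on a polytope of some dimension $d$. Call an equilibrium *accessible* if arbitrarily accurate approximate solutions lead to it from every point.

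Theorem 1 shows that an inaccessible equilibrium cannot be reached with probability one, whatever the priors and however slowly mistakes vanish. This can happen to the unique, locally stable equilibrium of a three-action decision problem. Conversely, an accessible equilibrium can be reached with probability one from any full-support priors. With several players, this direction assumes either that they can condition on each other's beliefs or that the equilibrium is locally stable.

The main result, Theorem 2, concerns the size of the mistakes. It applies to regular games and priors: choice probabilities are Lipschitz, fit deteriorates at least quadratically away from the best fit, and priors give polynomial mass to its neighborhoods. In this class, mistakes that are eventually of order $t^{-1/3}$ deliver probability $1-a$. Now let players condition on each other's beliefs, and take a nonincreasing bound $\varepsilon_t$ that vanishes more slowly than $t^{-1/3}$. It delivers probability one for every accessible equilibrium in dimension $d$ exactly when
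$$\sum_{t\ge1}\frac{\varepsilon_t^{\,d}}{t}=\infty .$$
Thus $(\ln t)^{-1/d}$ always suffices, while $(\ln t)^{-\alpha}$ with $\alpha>1/d$ may fail. In the worst case, removing the last bit of risk turns a polynomial rate into a logarithmic one.

The exponent comes from volume. In one unit of logarithmic time, mistakes of size $\varepsilon$ let players explore a new region of volume about $\varepsilon^d$. If these volumes have an infinite sum, the players cannot be kept from an accessible equilibrium. If the sum is finite, the state space has room for an infinitely long corridor whose walls always remain too strong for the mistakes.

The closest work is EP's Theorem 3 and its antecedent in Fudenberg and Kreps (1993). I borrow their device of playing an equilibrium for as long as it is nearly optimal. Esponda, Pouzo and Yamamoto (2021) describe misspecified learning by a differential inclusion, and Fudenberg, Lanzani and Strack (2021) characterize stable pure actions. Neither paper studies what vanishing mistakes can achieve. The necessity part of Theorem 1 adapts the principle that attainable attractors are reached with positive probability (Benaïm, 1999; Benaïm and Hirsch, 1999).

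On the technical side, accessibility is a version of Conley's (1978) chain relation. Steering by small controls is a familiar idea (Ott, Grebogi and Yorke, 1990; Kryzhevich and Stepanov, 2022). Richeson and Wiseman (2008) bound the lengths of chains of a fixed accuracy in terms of dimension. Here accuracy must improve along the way, and I obtain an exact summability test with a matching construction.

Section 2 sets up the model and examples. Section 3 links play to approximate solutions, Section 4 contains the theorems, and Section 5 discusses the assumptions.

## 2 The framework

### 2.1 The environment

**Game.** I use EP's perturbed games. The sets of players, states, signals, actions and consequences are finite. At each date $t=0,1,\dots$, a state and a signal profile are drawn afresh from a fixed distribution with full-support marginals. Player $i$ sees her signal $s^i$ and a shock $\xi^i\in\mathbb R^{\mathbb X^i}$, and chooses $x^i\in\mathbb X^i$. She observes a consequence $y^i$, determined by the state and the action profile, and receives $\pi^i(x^i,y^i)+\xi^i(x^i)$. Shocks are i.i.d. over time and independent across players and of the other draws.

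Let $\mathbb Z^i$ be the set of observations $z=(s^i,x^i,y^i)$ that have positive probability under a totally mixed strategy profile. A profile $\sigma$ induces distributions $P_\sigma=(P^i_\sigma)_i\in\prod_i\Delta(\mathbb Z^i)$. Let $f_t$ be the profile of empirical distributions of the observations before date $t$. I write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Constants $C$ may change from line to line.

**Beliefs.** Player $i$ has a compact Euclidean parameter set $\Theta^i$ and a family $Q^i_\theta(z)=Q^i_\theta(y^i\mid s^i,x^i)$ that is continuous in $\theta$. As in EP, the parameters with $Q^i_\theta>0$ on $\mathbb Z^i$ are dense. Priors $\mu^i_0$ always have full support. With
$$L^i(f,\theta)=-\sum_{z\in\mathbb Z^i}f^i(z)\ln Q^i_\theta(z),$$
the posterior $\mu_t^i$ is proportional to $e^{-tL^i(f_t,\theta)}\mu^i_0(d\theta)$.

Let $v(\mu)$ be the array of expected payoffs, net of shocks, for each player, signal and action under the belief profile $\mu$. For any such array $w$, let $b(w)$ be the strategy profile obtained when each player maximizes $w^i(s^i,\cdot)+\xi^i$. A profile $\sigma$ is a **Berk-Nash equilibrium** if $\sigma=b(v(\mu))$ for some $\mu$ with each $\mu^i$ supported on the minimizers of $L^i(P_\sigma,\cdot)$. These are the minimizers of EP's weighted Kullback-Leibler divergence.

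I maintain two assumptions, except in the first example of Section 5.

**Assumption 1.** Each $\xi^i$ has an everywhere positive density.

Then $b$ is continuous. Fix $\eta>0$ such that every profile $b(v(\mu))$ gives every action probability above $\eta$. Let $M$ be the convex hull of the $P_\sigma$ for which all action probabilities are at least $\eta$. The **dimension** of the game is $d=\dim M$, which I take to be positive. For one agent without signals, $d=\#\mathbb X-1$.

**Assumption 2.** For all $i$ and $m\in M$, the minimizers of $L^i(m,\cdot)$ induce the same subjective distribution, denoted $Q^i_m$.

For one agent, this follows from EP's weak identification, because each $m\in M$ comes from a totally mixed strategy. Write $v(m)$ for the expected payoffs under $(Q^i_m)_i$.

The results on rates need more.

**Definition 1.** A game is **regular** if $b$ is Lipschitz and, for some $c>0$ and all $i$, $m\in M$ and $\theta$,
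$$L^i(m,\theta)-\min L^i(m,\cdot)\ge c\,\|Q^i_\theta-Q^i_m\|^2 .$$
Priors are **regular** if there are $c',k>0$ such that $\mu^i_0\{\theta:\|Q^i_\theta-Q^i_m\|\le r\}\ge c'r^k$ for all $i$, $m\in M$ and $r\in(0,1]$.

Assumption 2 and the displayed inequality hold, by strong convexity, whenever all observations are feasible and each set $\{Q^i_\theta\}$ is convex. This covers players who observe their opponents' action profiles and regard them as i.i.d. with an unknown distribution.

**Policies.** A policy specifies each player's action as a function of the date, her current signal and shock, and some information about the past. This information is $\mu^i_t$ for an **own-belief** policy, the profile $\mu_t$ for a **shared-belief** policy, and the whole past history for a **general** policy. EP define own-belief policies, although the rule in their proof of Theorem 3 consults every player's belief. The first two classes coincide for one agent. My negative results cover general policies.

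A policy has **tolerance** $(\varepsilon_t)$, a deterministic positive sequence, if each date-$t$ action comes within $\varepsilon_t$ of maximizing $v^i(\mu_t)(s^i,\cdot)+\xi^i$. It is **asymptotically optimal** if it has a tolerance tending to zero. Let $\sigma_t$ be the intended strategy profile at date $t$, obtained by integrating out the current shocks. Following EP, $\sigma$ is **strongly stable** if $\sigma_t\to\sigma$ almost surely.

### 2.2 Examples

**Example 2.1. *Neglecting one's own influence.*** Let $\Delta$ be the simplex over $d+1$ actions, and let $g:\Delta\to\operatorname{int}\Delta$ be any Lipschitz map. An agent who chooses $x$ observes an indicator $y_1=x$ and a uniform draw $y_2\in\{1,2,3\}$. She receives a prize $\Pi=4\max_{x,\theta}|\ln g_x(\theta)|$ if $y_2=1$, and nothing otherwise. Shocks are standard Gumbel, so $b$ is the logit rule.

She believes that $y_1$ has a distribution $\theta\in\Theta=\Delta$ that does not depend on her action. A similar device appears in Esponda, Pouzo and Yamamoto (2021). She also believes that $y_2$ is independent of $y_1$, with probabilities
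$$q_1=\frac12+\frac{\ln g_x(\theta)}{\Pi},\qquad q_{2},q_3=\frac12\left(1-q_1\pm\sqrt{(1-q_1)^2-\frac1{16q_1}}\right).$$
Here $q_1\in[1/4,1/2]$, so $q_1(1-q_1)^2\ge1/8$. Hence these probabilities are positive and Lipschitz in $\theta$. Since $q_1q_2q_3=1/64$,
$$L(P_\sigma,\theta)=-\sum_x\sigma(x)\ln\theta(x)+\ln4 .$$
The unique minimizer is $\theta=\sigma$, and the logit response to it is $g(\sigma)$. The game is regular by Pinsker's inequality, and the uniform prior is regular. I identify $P_\sigma$ with $\sigma$, so that $M\subset\Delta$. $\square$

**Example 2.2. *A unique equilibrium.*** In Example 2.1, let $d=2$. Put the origin at the center of $\Delta$, and let $J$ be rotation by a right angle. Set
$$g(m)=\alpha(|m|)(m+Jm),$$
where $\alpha$ is smooth, takes values in $[0,2]$, vanishes near $0$ and beyond $1/10$, and has $\alpha(1/20)=2$. Then $|g|\le\sqrt2/5$, which is less than the inradius $1/\sqrt6$ of $\Delta$. Since $Jm\perp m$, the only fixed point of $g$ is $0$. Uniform mixing is therefore the unique equilibrium. $\square$

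### 2.3 Definition of accessibility

Define
$$F(m)=P_{b(v(m))},\qquad G(m)=F(m)-m .$$
Equilibria $\sigma$ correspond to zeros $m^*=P_\sigma$ of $G$. Because $P_\sigma$ is affine in each player's strategy, $M$ is generated by the finitely many extreme profiles with probabilities at least $\eta$. Each $F(m)$ is a strictly positive combination of these generators, so it lies in the relative interior of $M$.

A **path** is a Lipschitz curve $n(\tau)$ in $M$. Its **error** is $|\dot n(\tau)-G(n(\tau))|$, and bounds on errors are understood almost everywhere. A **$\delta$-path** has error at most $\delta$. The variable $\tau$ will stand for $\ln t$.

**Definition 2.** An equilibrium $\sigma$, with $m^*=P_\sigma$, is **accessible** if for every $\delta>0$ and $m\in M$ some $\delta$-path leads from $m$ to $m^*$. It is **locally stable** if for every $r>0$ there is $\delta>0$ such that every $\delta$-path starting within $\delta$ of $m^*$ stays within $r$ of it.

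I extend every path that reaches $m^*$ by letting it stay there, with zero error.

**Example 2.2, continued.** Near the origin $G(m)=-m$, so the equilibrium is locally stable. On the circle $|m|=1/20$ we have $m\cdot G(m)=|m|^2>0$. For small $\delta$, no $\delta$-path crosses this circle inward, so the equilibrium is not accessible. The barrier survives small changes in $g$. $\square$

## 3 Relationship between play and paths

The first lemma is a uniform version of Berk's (1966) concentration theorem. Let $\chi_t(r)$ be the supremum of $\|v(\mu_t)-v(m)\|$ over histories of length $t$ and points $m\in M$ with $|f_t-m|\le r$, where $\sup\emptyset=0$.

**Lemma 1.** *(i) $v$ is continuous on $M$, and $\chi_t(r)\to0$ as $(t,r)\to(\infty,0)$. (ii) If the game and priors are regular, then $v$ is Lipschitz on $M$ and $\chi_t(r)\le C(r+t^{-1/3})$.*

*Proof.* See the Appendix. $\square$

Let $\mathbf 1_{z_l}$ be the profile of indicators of the date-$l$ observations. Its conditional mean given the past is $P_{\sigma_l}$. The Azuma-Hoeffding inequality and a union bound give numbers $a_T\to0$, depending only on the game, with the following property. For any policy and $T_0\le T$, conditional on the history before $T_0$, with probability at least $1-a_T$,
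$$\Big|\sum_{l=T_0}^{t-1}(\mathbf 1_{z_l}-P_{\sigma_l})\Big|\le t^{2/3}\quad\text{for all }t\ge T.\tag{1}$$
In particular, almost surely, $\sigma_t\to\sigma$ implies $f_t\to P_\sigma$.

Say that play **tracks** a path $n$ if $|f_t-n(\ln t)|\to0$. The next lemma says that play tracks a path with small error, and that bad luck can make this path start anywhere.

**Lemma 2.** *Fix an asymptotically optimal general policy.*

*(i) Almost surely, play tracks a path whose error tends to zero. Moreover, $\|\sigma_t-b(v(\mu_t))\|\to0$.*

*(ii) There is a function $\bar e(\tau)\to0$ such that, for every $m\in M$ and all large $T$, with positive probability play tracks a path with $n(\ln T)=m$ and error at most $\bar e$.*

*(iii) If the game and priors are regular and the tolerance $\varepsilon_t\to0$ is nonincreasing, one can take $\bar e(\tau)=C(\varepsilon_{\lfloor\exp(\tau/2)\rfloor}+\exp(-\tau/3))$.*

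*Proof.* See the Appendix. $\square$

Conversely, players can reproduce any path approximately, even though they cannot push frequencies in every direction. They **follow** $n$ if at each date $t$ they optimize against the payoffs $v(n(\ln t))$.

**Lemma 3.** *There is a sequence $\omega_t\to0$ with $\omega_t\ge t^{-1/3}$, depending only on the game, such that the following holds. If from date $T\ge1$ players follow a path with error at most $\bar e\le1$, then with conditional probability at least $1-a_T$,*
$$|f_t-n(\ln t)|\le\frac Tt|f_T-n(\ln T)|+\frac1t\int_T^t\bar e(\ln u)\,du+\omega_t\quad\text{for all }t\ge T.\tag{2}$$
*If $F$ is Lipschitz, then $\omega_t=O(t^{-1/3})$.*

*Proof.* By (1), $tf_t$ is within $t^{2/3}$ of $Tf_T+\sum_{l=T}^{t-1}F(n(\ln l))$. The derivative of $u\mapsto u\,n(\ln u)$ is within $\bar e(\ln u)$ of $F(n(\ln u))$. For $u\in[l,l+1]$, we have $|n(\ln u)-n(\ln l)|\le(1+\operatorname{diam}M)/l$. Integrating and subtracting gives (2) with
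$$\omega_t=t^{-1/3}+\frac1t\sum_{l=1}^t\operatorname{mod}_F\!\Big(\frac{1+\operatorname{diam}M}{l}\Big),$$
where $\operatorname{mod}_F$ is the modulus of continuity of $F$. $\square$

*Remark 1.* Probability $1-a$ is easy to obtain for any equilibrium. Choose $T$ with $a_T<a$. Take $\varepsilon_t$ large before $T$, and $\varepsilon_t=2\chi_t(t^{-1/3})+1/t$ from then on. Let player $i$ optimize against $v^i(m^*)$ when it is within $\varepsilon_t/2$ of $v^i(\mu_t)$, and optimize exactly otherwise. By (1), with probability above $1-a$, $\sigma_t=\sigma$ for all $t$. In the regular case $\varepsilon_t=O(t^{-1/3})$. $\square$

## 4 Equilibrium foundation with probability one

### 4.1 A converse result

**Theorem 1.** *Let $\sigma$ be a Berk-Nash equilibrium of a game satisfying Assumptions 1 and 2, and fix any full-support priors.*

*(i) If $\sigma$ is not accessible, it is not strongly stable under any asymptotically optimal general policy.*

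*(ii) If $\sigma$ is accessible, there is an asymptotically optimal shared-belief policy under which, almost surely, $\sigma_t=\sigma$ for all large $t$.*

*(iii) If $\sigma$ is accessible and locally stable, it is strongly stable under an asymptotically optimal own-belief policy.*

In Example 2.2, therefore, no prior and no asymptotically optimal policy lead to the unique equilibrium with probability one.

Part (ii) uses a lemma that converts repeated chances of success into certainty, while keeping behavior a function of beliefs. A **plan** selects, as a function of past observations, an array $w_t$ against which the players optimize. The array must be **allowed**, meaning $\|w_t-v(\mu_t)\|\le\varepsilon_t/2$. Every plan has tolerance $(\varepsilon_t)$.

**Lemma 4.** *Fix $(\varepsilon_t)$. Suppose that, after every finite history, some plan has probability at least $3/4$ of using $v(m^*)$ at all large dates. Then some shared-belief policy with tolerance $(\varepsilon_t)$ almost surely has $\sigma_t=\sigma$ for all large $t$.*

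*Proof.* See the Appendix. $\square$

*Proof of Theorem 1.* (i) Take $m$ and $\delta$ such that no $\delta$-path leads from $m$ to $m^*$. Take a ball around $m^*$ on which $|G|\le\delta/2$. Inside it, a segment to $m^*$ traversed at speed $\delta/2$ is a $\delta$-path. Hence $\delta$-paths from $m$ avoid the ball. By Lemma 2(ii) with $T$ large, $f_t\not\to m^*$ with positive probability.

(ii) For each $k$, choose a finite $1/k$-net $\mathcal N_k$ of $M$ and a $(1/k)$-path from each of its points to $m^*$. Let $S_k$ bound the durations of these paths. Choose integers $T_1=1$ and $T_{k+1}\ge(k+1)e^{S_k}T_k$. Set $\varepsilon_0=1$ and
$$\varepsilon_t=2\chi_t(3/j+\omega_t)+1/t\qquad(T_j\le t<T_{j+1}).$$
By Lemma 1, $\varepsilon_t\to0$.

After a history of length $T_0$, let players optimize exactly until $T_k$, for a large $k$. During this time $P_{\sigma_l}\in M$. By (1) and $T_k\ge k!$, with probability at least $1-a_{T_k}$,
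$$\operatorname{dist}(f_{T_k},M)\le CT_0/T_k+T_k^{-1/3}\le1/k .$$
In that case, pick a point of $\mathcal N_k$ within $2/k$ of $f_{T_k}$. Follow its path, started at time $\ln T_k$, for as long as this is allowed. In all other circumstances optimize exactly.

For $T_j\le t<T_{j+1}$ with $j\ge k$, the first two terms of (2) sum to at most $3/j$. This is immediate for $j=k$. For $j>k$, their sum is at most $3e^{S_k}T_k/T_j\le3/j$. So, with probability at least $1-2a_{T_k}$, the path is followed forever. Lemma 4 applies.

(iii) See the Appendix. $\square$

### 4.2 The size of mistakes

**Theorem 2.** *Fix $d\ge1$ and a positive nonincreasing sequence $\varepsilon_t\to0$.*

*(i) Suppose $\sum_{t\ge1}\varepsilon_t^d/t=\infty$ and $t^{1/3}\varepsilon_t\to\infty$. In every regular game of dimension $d$ satisfying Assumptions 1 and 2, and for all regular priors, each accessible equilibrium is strongly stable under some shared-belief policy with tolerance $(\varepsilon_t)$.*

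*(ii) Suppose $\sum_{t\ge1}\varepsilon_t^d/t<\infty$. Then some regular one-agent problem with $d+1$ actions, of the form in Example 2.1, has an accessible, locally stable equilibrium with the following property. For every regular prior and every $K>0$, it is not strongly stable under any general policy with tolerance $(K\varepsilon_t)$.*

Each part rests on a deterministic lemma.

**Lemma 5.** *Suppose $F$ is Lipschitz and $\sigma$ is accessible. Let $\delta$ be positive and nonincreasing on $[\tau_0,\infty)$, with $\int_{\tau_0}^\infty\delta^d=\infty$. From every $m\in M$, some path starting at time $\tau_0$ reaches $m^*$ with error at most $\delta(\tau)$.*

*Proof.* Work in the affine hull of $M$, and write $N(A,r)$ for the closed $r$-neighborhood of $A$. Let $\lambda$ be a Lipschitz constant of $G$. Let $\Phi_\tau$ be its forward flow, which preserves $M$. The map $\Phi=\Phi_1$ has Lipschitz constant $\Lambda=e^\lambda$.

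Let $\kappa>0$ be the distance from $F(M)$ to the boundary of $M$. We have $\Phi_\tau(x)\in e^{-\tau}x+(1-e^{-\tau})\operatorname{co}F(M)$. For $\tau\le1$, this point is therefore at least $\kappa\tau/2$ from the boundary. If $|x'-\Phi(x)|\le r\le\kappa/2$, then
$$\Phi_\tau(x)+\tau\,(x'-\Phi(x)),\qquad0\le\tau\le1,$$
is a path in $M$ from $x$ to $x'$ with error at most $(1+\lambda)r$.

Set $r_k=c\,\delta(\tau_0+k+1)$, where $0<c\le1/(1+\lambda)$ is small enough that $r_0\le\kappa/2$. Then $\sum_kr_k^d=\infty$. Define
$$R_0=\{m\},\qquad R_{k+1}=N(\Phi R_k,r_k),\qquad A_k=R_0\cup\dots\cup R_k .$$
It suffices to show that some $A_k$ contains $m^*$. Suppose none does. Since $(r_k)$ is nonincreasing, $A_{k+1}\supseteq N(\Phi A_k,r_k)$.

Let $V_k=N(\Phi A_k,r_k/2)$. I claim that $V_k\not\subseteq N(A_k,r_k/(4\Lambda))$. Otherwise, $N(\Phi V_k,r_k/4)\subseteq V_k$. By Gronwall's inequality, a path with error at most $r_k/(4\Lambda)$ satisfies $|n(j+1)-\Phi(n(j))|\le r_k/4$. If it starts in $V_k$, it is then in $V_k$ at all integer times. Accessibility gives $m^*\in V_k\subseteq A_{k+1}$, a contradiction.

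So some point of $V_k$ is more than $r_k/(4\Lambda)$ from $A_k$. The ball of that radius around it lies in $A_{k+1}\setminus A_k$. These balls are disjoint subsets of $M$ with infinite total volume, which is impossible. $\square$

**Lemma 6.** *Let $\bar e$ be positive and nonincreasing on $[0,\infty)$, with $\int_0^\infty\bar e^{\,d}<\infty$. For some $g$, Example 2.1 has an accessible, locally stable equilibrium $m^*$ and a point $m_0\in M$ with the following property. For every $C$ and all sufficiently large $\tau_1$, no path with $n(\tau_1)=m_0$ and error at most $C\bar e$ converges to $m^*$.*

*Proof.* See the Appendix. $\square$

The idea of the construction is as follows. Take a function $\delta$ that is much larger than $\bar e$ but still has $\int\delta^d<\infty$. Consider a curve whose $d$ coordinates move at speeds $\delta,\delta^2,\dots,\delta^d$. The first $d-1$ coordinates are angles. The last stays bounded because $\delta^d$ is integrable. The curve has infinite length, and its strands are separated by a distance of order $\delta$. This leaves room for a Lipschitz restoring force of order $\delta$ around it. The agent moves forward too slowly to reach a part of the curve where her mistakes can overcome this force.

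*Proof of Theorem 2.* (i) By Lemma 1, $F$ is Lipschitz and $\chi_t(r)\le C_1(r+t^{-1/3})$ for some $C_1$. Let
$$\delta(\tau)=\frac{\varepsilon_{\lceil\exp(2\tau)\rceil}}{4C_1}.$$
A change of variables shows that $\int^\infty\delta^d=\infty$.

After any history, let players optimize exactly until a large date $T$. By (1), with probability at least $1-a_T$, some $m\in M$ is within $2T^{-1/3}$ of $f_T$. In that case, follow the path given by Lemma 5 from $m$ at time $\ln T$, for as long as this is allowed. In all other circumstances optimize exactly.

For large $T$ the path has error at most $1$. The first term of (2) is at most $2t^{-1/3}$. Splitting the integral at $\sqrt t$ bounds the second term by $t^{-1/2}+\varepsilon_t/(4C_1)$. Thus, with conditional probability at least $1-a_T$,
$$\|v(\mu_t)-v(n(\ln t))\|\le\varepsilon_t/4+Ct^{-1/3}\le\varepsilon_t/2\quad\text{for all }t\ge T,$$
provided $T$ is large. The path is then followed forever, and Lemma 4 applies.

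(ii) Apply Lemma 6 to $\bar e(\tau)=\varepsilon_{\lfloor\exp(\tau/2)\rfloor}+\exp(-\tau/3)$. This is possible because
$$\int_0^\infty\varepsilon^d_{\lfloor\exp(\tau/2)\rfloor}\,d\tau\le2\sum_{t\ge1}\varepsilon_t^d/t<\infty .$$
Fix a regular prior and a policy with tolerance $(K\varepsilon_t)$. By Lemma 2, there is a constant $C$ such that, for all large $T$, play has positive probability of tracking a path with $n(\ln T)=m_0$ and error at most $C\bar e$. On this event $f_t\not\to m^*$. $\square$

## 5 Discussion

**Importance of Assumption 1.** EP permit bounded shocks. Their corrected Theorem 3 claims probability $1-a$ for any weakly identified equilibrium and any prior whose conditional on the best-fitting parameters is a supporting belief. In that generality the claim is false, as the following example shows.

An agent chooses $A$ or $B$, with shocks uniform on $[0,1/10]^2$. Action $A$ pays $1/2$ and produces $y=\pm1$ with equal probabilities. Action $B$ pays $y\in\{0,1\}$, where $y=1$ has probability $3/4$. Let $\Theta=\{-1\}\cup[0,1]$. For $\theta\in[0,1]$, set
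$$Q_\theta(\pm1\mid A)=\tfrac14e^{\pm\theta-\theta^4},\qquad Q_\theta(1\mid B)=\tfrac34 .$$
Set $Q_{-1}(\cdot\mid A)=Q_0(\cdot\mid A)$ and $Q_{-1}(1\mid B)=1/4$. In each case the remaining probability goes to $y=0$.

Under $A$, the divergence at $\theta\in[0,1]$ is $\ln2+\theta^4$. The best fits are $-1$ and $0$, and they agree on $A$. Hence $A$ is a weakly identified equilibrium, supported by certainty of $-1$. The prior that puts mass $1/2$ on $-1$ and spreads the rest uniformly on $[0,1]$ meets EP's condition.

Draw the outcomes of successive uses of each action in advance. Let $S_n$ be the sum of the first $n$ outcomes of $A$. Let $R_k$ be the number of ones minus the number of zeros among the first $k$ outcomes of $B$. After $n$ uses of $A$ and $k$ uses of $B$, the posterior odds of $[0,1]$ are
$$3^{R_k}\int_0^1e^{\theta S_n-n\theta^4}\,d\theta .$$
Almost surely $\inf_kR_k>-\infty$, and $S_n\ge\sqrt n$ for infinitely many $n$. For those $n$, integrating over $[0,n^{-1/4}]$ bounds the integral below by $e^{-1}n^{-1/2}(e^{n^{1/4}}-1)$, which diverges.

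If $A$ is used infinitely often, the expected payoff of $B$ therefore approaches $3/4$ along a subsequence. Any asymptotically optimal policy then has $\sigma_t(B)=1$ infinitely often. But, almost surely, $\sigma_t(A)\to1$ requires that $A$ be used infinitely often. So behavior converges to $A$ with probability zero.

The gap in EP's argument is that the posterior concentrates on neighborhoods of the best fits, and not necessarily on the best fits themselves. Fudenberg, Lanzani and Strack (2021) and Jin (2026) study other ways in which posteriors discriminate among best fits.

**Private beliefs.** Theorem 1 fully characterizes strong stability in EP's class of policies for one agent, and for locally stable equilibria with any number of players. For other equilibria, I do not know the exact condition when players see only their own beliefs.

**Worst-case rates.** The problem in Theorem 2(ii) has Lipschitz primitives and a continuum of equilibria. Particular games can require much smaller mistakes. I have not determined the test for smoother classes of models, or whether the lower bound extends to priors that are not regular.

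## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Benaïm, M., and M. W. Hirsch (1999). Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games and Economic Behavior* 29, 36–72.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37, 51–58.

Conley, C. (1978). *Isolated Invariant Sets and the Morse Index*. American Mathematical Society.

Esponda, I., and D. Pouzo (2016). Berk-Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84, 1093–1130. Erratum of November 19, 2019, in arXiv:1411.1152.

Esponda, I., D. Pouzo, and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory* 195, 105260.

Fudenberg, D., and D. M. Kreps (1993). Learning mixed equilibria. *Games and Economic Behavior* 5, 320–367.

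Fudenberg, D., G. Lanzani, and P. Strack (2021). Limit points of endogenous misspecified learning. *Econometrica* 89, 1065–1098.

Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

Kryzhevich, S., and E. Stepanov (2022). Constructive controllability for incompressible vector fields. arXiv:2203.14120.

Ornstein, D. (1969). On the existence of stationary optimal strategies. *Proceedings of the American Mathematical Society* 20, 563–569.

Ott, E., C. Grebogi, and J. A. Yorke (1990). Controlling chaos. *Physical Review Letters* 64, 1196–1199.

Richeson, D., and J. Wiseman (2008). Chain recurrence rates and topological entropy. arXiv:0801.1635.

## Appendix

**Proof of Lemma 1.** Fix a player and drop her index. Let $\underline m>0$ bound all coordinates of points of $M$ from below.

(i) Let $f_j\to m\in M$. The map $L(m,\cdot)$ is continuous into $[0,\infty]$ and has a finite minimum $L_*$. Let $U$ be an open neighborhood of its minimizers. For some $\alpha>0$, $L(m,\cdot)\ge L_*+3\alpha$ outside $U$. The set $V=\{\theta:L(m,\theta)<L_*+\alpha\}$ is open and nonempty.

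Since $f_j(z)/m(z)\to1$ for each $z$, and all terms of $L$ are nonnegative, for large $j$
$$\inf_{\Theta\setminus U}L(f_j,\cdot)\ge\sup_VL(f_j,\cdot)+\alpha .$$
So the minimizers of $L(f_j,\cdot)$ lie in $U$, which gives continuity of $v$ on $M$. Also, a date-$t$ posterior with frequency $f_j$ gives $\Theta\setminus U$ mass at most $e^{-t\alpha}/\mu_0(V)$. Together with continuity of $v$ and compactness of $M$, this gives $\chi_t(r)\to0$.

(ii) Some parameter has $Q_\theta>0$ on $\mathbb Z$, so $\min L(m,\cdot)$ is bounded on $M$. Hence there is $q>0$ with $Q_m(z)\ge q$ for all $m\in M$ and $z\in\mathbb Z$. Fix $m$ and $f$ with $r=|f-m|\le\underline m/2$, and put
$$D=\|Q_\theta-Q_m\|,\qquad E_f(\theta)=\sum_zf(z)\ln\frac{Q_m(z)}{Q_\theta(z)} .$$
Each number $\ln(Q_m(z)/Q_\theta(z))+D/q$ is nonnegative, and $f\ge(1-r/\underline m)m$ coordinatewise. Therefore $E_f+D/q\ge(1-r/\underline m)(E_m+D/q)$. By regularity,
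$$E_f(\theta)\ge\frac c2D^2-\frac{rD}{\underline mq}.\tag{3}$$
If $f\in M$ and $\theta$ minimizes $L(f,\cdot)$, then $E_f(\theta)\le0$, so $D\le2r/(c\underline mq)$. Thus $v$ is Lipschitz.

If $D\ge\max\{4r/(c\underline mq),t^{-1/3}\}$, then (3) gives $E_f\ge ct^{-2/3}/4$. If $D\le1/t\le q/2$, then $E_f\le2/(qt)$, and such parameters have prior mass at least $c't^{-k}$. For $f=f_t$, the first set of parameters therefore has posterior mass at most $Ct^k\exp(-ct^{1/3}/4)$. This gives the bound on $\chi_t(r)$. Enlarging $C$ covers large $r$ and small $t$. $\square$

**Proof of Lemma 2.** An action must be chosen whenever it beats all others by more than $\varepsilon_t$. Hence
$$\sigma^i_t(x\mid s)\ge b^i\big(v^i(\mu_t)-\varepsilon_t\mathbf 1_x\big)(x\mid s)>0,\tag{4}$$
where $\mathbf 1_x$ is the indicator of action $x$. Probabilities sum to one, and $b$ is uniformly continuous on bounded sets. It follows that $\|\sigma_t-b(v(\mu_t))\|\to0$ uniformly over histories. Put $p_t=P_{b(v(\mu_t))}\in M$. Then $|P_{\sigma_t}-p_t|\le\zeta_t$ for a deterministic $\zeta_t\to0$. If $b$ is Lipschitz, we can take $\zeta_t=C\varepsilon_t$.

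Given $T\ge1$ and $m\in M$, define a path by
$$e^\tau n(\tau)=Tm+\int_T^{e^\tau}p_{\lfloor u\rfloor}\,du,\qquad\tau\ge\ln T .$$
With $t=\lfloor e^\tau\rfloor$, we have $\dot n=p_t-n$, so the error is $|p_t-F(n(\tau))|$. At dates where the inequality in (1) holds with $T_0=T$,
$$|f_t-n(\tau)|\le r_t:=\frac{T|f_T-m|+\operatorname{diam}M}{t}+t^{-1/3}+\frac1t\sum_{l<t}\zeta_l .$$
The error is then at most the modulus of continuity of $w\mapsto P_{b(w)}$, on the bounded set of expected payoffs, evaluated at $\chi_t(r_t)$.

For (i), take $T=1$. Almost surely the inequality in (1) holds for all large $t$, and Lemma 1 applies.

For (ii), note that $m$ is the profile of marginals of a distribution over feasible joint observations. Rounding this distribution gives a sequence of $T$ joint observations with $T|f_T-m|\le C$, where $C$ depends only on the game. By (4), this sequence has positive probability. Conditional on it, (1) holds with probability at least $1-a_T$, which is positive for large $T$. The resulting bound on $r_t$ does not depend on $T$, which proves (ii).

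For (iii), use Lemma 1(ii) and $t^{-1}\sum_{l<t}\varepsilon_l\le\varepsilon_0t^{-1/2}+\varepsilon_{\lfloor\sqrt t\rfloor}$. $\square$

**Proof of Lemma 4.** The argument pastes together finite-horizon solutions, in the spirit of Ornstein (1969). Finitely many belief profiles are possible at each date. The law of $\mu_{t+1}$ given the past depends only on $(\mu_t,w_t)$ and is continuous in $w_t$.

Put $v^*=v(m^*)$. Suppose $v^*$ is used from state $(t,\mu)$ onward, whether or not it is allowed. Let $W_t(\mu)$ be the probability that it is in fact allowed at every date from $t$ on. Under this play, $W_l(\mu_l)$, set to zero after the first violation, is the martingale of conditional probabilities of no violation. Two facts follow.

(a) By Lévy's zero-one law, $W_l(\mu_l)\to1$ almost surely on the event of no violation.

(b) If $W_t(\mu)\ge3/4$, then $W_l(\mu_l)\ge1/2$ for all $l\ge t$ with probability at least $1/2$. This is the maximal inequality applied to one minus the martingale.

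Call a state *safe* if $W_t(\mu)\ge1/2$. The array $v^*$ is allowed at safe states. Call a plan *locked* if it uses $v^*$ at every safe state.

Start at any possible state and take a plan from the hypothesis. For some date $T'$, it uses $v^*$ at all dates from $T'$ on with probability at least $2/3$. This probability is at most $E[W_{T'}(\mu_{T'})]$. So the plan reaches a safe state with probability at least $1/3$.

Modify the plan from the first safe state onward: use $v^*$ whenever it is allowed, and $v(\mu_t)$ otherwise. The new plan is locked. By (a), it has $W_t(\mu_t)\to1$ with probability at least $1/6$. Hence $\Pr(W_t(\mu_t)\ge3/4)\ge1/7$ for all large $t$.

Since there are finitely many states at each date, we can choose dates $0=T_0<T_1<\cdots$ such that, from every state at $T_j$, some locked plan attains $W_{T_{j+1}}\ge3/4$ with probability at least $1/7$. Maximize this probability over locked plans on $[T_j,T_{j+1})$ by backward induction. The control sets are compact and transitions are continuous, so some maximizer depends only on $(t,\mu_t)$. Concatenate these maximizers, and prescribe exact optimization at belief profiles that cannot occur.

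This is a shared-belief policy with tolerance $(\varepsilon_t)$. By (b), conditional on any history at $T_j$, it eventually uses $v^*$ forever with probability at least $1/14$. By Lévy's zero-one law, it does so almost surely. $\square$

**Proof of Theorem 1(iii).** Use the nets $\mathcal N_k$, paths and durations $S_k$ from part (ii). I construct a deterministic schedule of consecutive finite phases $k=1,2,\dots$. Phase $k$ starts so late that $\omega_t\le1/k$ and $a_t\le2^{-k-1}$ from then on. Its tolerance is $\varepsilon_t=2\chi_t(4/k)+1/t$. Outside the phases, players optimize exactly and $\varepsilon_t=1/(t+1)$.

A phase consists of trials. A trial starting at $T$ announces one of the paths from $\mathcal N_k$, started at time $\ln T$, and ends at $\lceil Te^{S_k}\rceil+1$. Player $i$ uses $v^i(n(\ln t))$ if it is within $\varepsilon_t/2$ of $v^i(\mu_t)$, and optimizes exactly otherwise. This is an own-belief policy. Each player always optimizes against some belief, so $P_{\sigma_t}\in M$.

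A trial *succeeds* if $|f_t-m^*|\le4/k$ at its end. At the start $T$ of a prospective trial, let $E$ be the event that no trial of the current phase has succeeded. Its probability is determined by the schedule chosen so far. If $\Pr(E)\le2^{-k}$, end the phase.

Otherwise, (1) gives $\Pr(E\cap\{\operatorname{dist}(f_T,M)\le1/k\})\ge\Pr(E)/2$. So some $x\in\mathcal N_k$ satisfies
$$\Pr\big(E\cap\{|f_T-x|\le2/k\}\big)\ge\frac{\Pr(E)}{2\,\#\mathcal N_k}.$$
Announce the path from $x$. On this event, Lemma 3 shows that, with conditional probability at least $1/2$, everyone follows the path and the trial succeeds. Each trial thus multiplies $\Pr(E)$ by at most $1-1/(4\,\#\mathcal N_k)$, so the phase is finite.

By Lemma 1, $\varepsilon_t\to0$. By the Borel-Cantelli lemma, $\liminf_t|f_t-m^*|=0$ almost surely. The path in Lemma 2(i) therefore comes arbitrarily close to $m^*$ at arbitrarily late times, while its error vanishes. Local stability gives $f_t\to m^*$. Lemmas 1 and 2(i) then give $\sigma_t\to\sigma$. $\square$

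**Proof of Lemma 6.** Suppose first that $d\ge2$.

*Step 1: A slowly varying majorant.* By dominated convergence, choose summable numbers $c_j>0$ such that $\min\{\bar e,c_j\}$ has $L^d$ norm at most $2^{-j}$. Then $h=\sum_j\min\{\bar e,c_j\}$ is bounded, nonincreasing and in $L^d$. Since $\bar e\to0$, we have $h/\bar e\to\infty$. For $\tau\ge1$, put
$$\delta(\tau)=\frac1\tau\int_0^\tau h+\tau^{-1/(d-1)} .$$
This function is nonincreasing and locally Lipschitz, with $\delta/\bar e\to\infty$ and $\int_1^\infty\delta=\infty$. Hardy's inequality,
$$\int_0^\infty\Big(\frac1\tau\int_0^\tau h\Big)^dd\tau\le\Big(\frac d{d-1}\Big)^d\int_0^\infty h^d,$$
gives $\int_1^\infty\delta^d<\infty$. Since $\tau\delta(\tau)$ is nondecreasing, $-\delta'\le\delta/\tau\le\delta^d$.

Choose $\tau_0\ge1$ with $\int_{\tau_0}^\infty\delta^d\le1/2$. Let $U(\tau)=\int_{\tau_0}^\tau\delta$, and define $\beta$ on $[0,\infty)$ by $\beta(U(\tau))=\delta(\tau)$. Then $\beta\to0$ and
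$$0\le-\beta'\le\beta^{d-1},\qquad\beta(u)\le\int_u^\infty\beta^{d-1}\le\tfrac12.\tag{5}$$

*Step 2: The corridor.* Work in the flat manifold $\mathcal D=(\mathbb R/\mathbb Z)^{d-1}\times[-1,1]$. Define $\gamma:[0,\infty)\to\mathbb R^{d-1}$ by
$$\gamma_j(u)=\int_0^u\beta^j\quad(1\le j\le d-2),\qquad\gamma_{d-1}(u)=\int_u^\infty\beta^{d-1}.$$
Let $\rho(u)=\min\{u,\beta(u)\}/10$. For $u>0$ and $y\in\mathbb R^{d-1}$ with $|y|<\rho(u)$, set
$$\Psi(u,y)=(u,\gamma(u)+y)\in\mathcal D,$$
where the first $d-1$ coordinates are taken modulo one. The image $\mathcal T$ is open. By (5), its last coordinate lies in $(0,11/20)$.

I claim that $\Psi$ is injective. Suppose $\Psi(u,y)=\Psi(u',y')$. If $u=u'$, then $y=y'$. Otherwise assume $u<u'$, and put $I_j=\int_u^{u'}\beta^j$. Then $I_0\ge1$, because $u'-u$ is an integer, while $I_{d-1}\le1/2$.

Let $j\ge1$ be the least index with $I_j\le1/2$. Choose $u''\in(u,u')$ with $\int_u^{u''}\beta^{j-1}=1/2$. By (5) and $j-1\le d-2$,
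$$\ln\frac{\beta(u)}{\beta(u'')}\le\int_u^{u''}\beta^{d-2}\le\frac12 .$$
Hence $I_j\ge\beta(u'')/2>\beta(u)/4$. Because $I_j\le1/2$, the distance between $\gamma_j(u)$ and $\gamma_j(u')$ is $I_j$, also when measured modulo one. But $|y-y'|<\beta(u)/5$. This contradiction proves the claim.

*Step 3: The vector field.* Define a field $H$ on $\mathcal T$ by
$$\dot u=\rho(u)-|y|,\qquad\dot y=-\Big(1-\frac{|y|}{\rho(u)}\Big)y.\tag{6}$$
In the coordinates of $\mathcal D$, this is $H=(\rho-|y|)\,(1,\gamma'(u)-y/\rho)$. Let $\mathcal B$ be the open ball of radius $1/4$ around $o=(0,\dots,0,-1/2)$. On $\mathcal B$, set $H(x)=-(1-4|x-o|)(x-o)$. Elsewhere set $H=0$.

By (5), $|\rho'|\le1/10$, and $\gamma'$ is bounded and Lipschitz. Since $|y|<\rho$, the field $H$ is locally Lipschitz on $\mathcal T$ with a uniform constant. Also $|H|\le C(\rho-|y|)$. This bound tends to zero along any sequence in $\mathcal T$ that converges to a point outside $\mathcal T$, because $\rho$ vanishes at $0$ and at infinity. The field on $\mathcal B$ is Lipschitz and vanishes on its boundary. Hence $H$ is Lipschitz on $\mathcal D$.

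The manifold $\mathcal D$ embeds smoothly in $\mathbb R^d$: start with an interval, and repeatedly place the set in an open half-space and rotate it into one more dimension. Scale the embedding into the interior of a small closed ball $B$ centered at the center of $\Delta$. Identify $\mathcal D$ with its image. Let $G_0$ be the image of $H$, extended by zero, and define
$$g(m)=\operatorname{proj}_B(m)+G_0(m).$$
If the scale is small enough, $g$ is a Lipschitz map from $\Delta$ to its interior. We have $G=G_0$ on $B$. Moreover $B\subseteq M$, since $M$ is convex and contains $g(\partial B)=\partial B$. Let $m^*=o$ and $m_0=\Psi(1,0)$.

*Step 4: Local stability and accessibility.* Errors measured in $\Delta$ and in $\mathcal D$ differ by a bounded factor. Local stability follows from $(x-o)\cdot H(x)\le-|x-o|^2/2$ for $|x-o|\le1/8$.

Fix an accuracy $\delta_0>0$. Exact orbits are $\delta_0$-paths. So is slow motion along any piecewise smooth curve on which $|G|\le\delta_0/2$. These moves lead to $m^*$ from every point of $M$:

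- From $\mathcal B$, the orbit converges to $m^*$, and a short segment completes the path.
- From $\mathcal T$, the ratio $|y|/\rho(u)$ is nonincreasing along the orbit. Indeed, when $y\ne0$ its logarithm has derivative $-(1+\rho')(1-|y|/\rho)$. So $u\to\infty$, and the orbit approaches the torus where the last coordinate is zero. The field vanishes on this torus. Move to it, along it to $(0,\dots,0)$, and then down the last coordinate until just inside $\mathcal B$.
- From any other point of $B$, move through zeros of $G$ along the segment toward $m^*$, until reaching the closure of $\mathcal T\cup\mathcal B$. Then step inside $\mathcal T\cup\mathcal B$.
- From outside $B$, the orbit converges to a zero of $G$ on $\partial B$, which a short segment reaches.

*Step 5: The trap.* Consider a path with $n(\tau_1)=m_0$ and error at most $C\bar e$. While it is in $\mathcal T$, it satisfies (6) up to an error $C'\bar e$, where $C'$ does not depend on $\tau_1$. Take $\tau_1$ so large that $U(\tau_1)>1$ and $C'\bar e\le\delta/100$ from then on.

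I claim that the path always satisfies
$$1\le u<U(\tau),\qquad|y|<\rho(u)/2 .$$
As long as it does, $\rho(u)=\beta(u)/10\ge\delta(\tau)/10$, so the error is at most $\rho/10$. Hence $0.4\rho\le\dot u\le1.1\rho$, and $u$ increases. There are two other ways to leave the region:

- At $u=U(\tau)$, we have $\dot u\le0.11\,\delta(\tau)<U'(\tau)$.
- At $|y|=\rho/2$, the derivative of $|y|$ is at most $-\rho/4+\rho/10=-0.15\rho$, while that of $\rho/2$ is at least $-0.055\rho$.

Both comparisons are strict. They therefore hold almost everywhere shortly before a first contact with the corresponding boundary, which rules out such a contact. The path stays in $\mathcal T$ forever, at a positive distance from $m^*$.

Finally, let $d=1$. Take $\mathcal D=[-1,1]$ and $\mathcal T=\emptyset$, define $\mathcal B$, $H$ and $g$ as in Step 3, and let $m_0=1/2$. Step 4 is unchanged. The field vanishes on $[0,1]$, so while a path from $m_0$ remains there, it moves by at most $C'\int_{\tau_1}^\infty\bar e$. For large $\tau_1$ this is less than $1/2$, and the path never leaves $[0,1]$. $\square$
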